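# How Straight and How Fast in Banach Space: Sharp Rates for Functional Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow was recently extended to Hilbert space, together with the guarantee that $K$ rounds of reflow straighten its trajectories at rate $O(1/K)$. Functional data, however, are often compared in norms that do not come from an inner product. We determine the worst-case straightening rate, up to universal constants, for every $K$ and every separable Banach space of dimension at least two. The main step is a construction showing that the displacements of successive reflows can follow any dyadic martingale, up to an arbitrarily small perturbation. As a consequence, the Hilbert space straightening inequality holds up to a constant exactly in spaces of martingale cotype 2, and a uniform rate exists exactly in superreflexive spaces. On $n$ grid points, the worst-case number of rounds grows like $n$ in the supremum norm and like $\log n$ in total variation. For bounded, independent noise and data, the supremum norm still admits no resolution-free rate, while total variation does.

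## 1 Introduction

Rectified flow [8] generates data by integrating an ODE whose velocity is learned from segments joining noise to data. Applying the method again to its own input–output pairs, a step known as reflow, is meant to make the trajectories straighter and cheaper to integrate. Zhang and Scott [19] lifted this theory to separable Hilbert spaces. Their straightening theorem bounds the squared deviation from straightness, summed over all rounds, by the initial transport cost. One of the first $K$ flows is therefore straight up to $O(1/K)$, at any resolution.

Exact reflow is defined by conditional expectations and does not depend on a norm, but this guarantee does. A model trained with an $L^2$ loss may be judged by its largest pointwise error, by an $L^r$ norm, or, when the samples are densities, by total variation. How far beyond Hilbert space does the guarantee reach?

We answer this question with matching upper and lower bounds. The upper bound comes from a reverse martingale contained in every reflow sequence. For the lower bound, we encode an arbitrary dyadic martingale in a coupling so that each round of reflow removes exactly one of its steps. All iterates of this coupling are explicit.

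Section 2 discusses earlier work, and Section 3 states the construction and the main theorem. Section 4 draws consequences for Banach space geometry and relates the rate to online learning. Section 5 treats independent and bounded couplings, and Section 6 records the limitations. All proofs are in the appendix.

## 2 Related work

Liu et al. [8] proved the $O(1/K)$ rate in Euclidean space. Bansal et al. [2] and Pham et al. [9] give conditions under which the second flow is already straight, and [9] constructs Gaussian-source examples where it is not. Tsimpos et al. [18] find obstructions to one-step straightness for independent endpoints. Hertrich et al. [5] exhibit fixed points that are not optimal, and Chambolle and Hertrich [3] introduce weak rectification and study its limit points. These works use the Euclidean norm and do not bound the straightening rate from below.

In function space, flow matching was developed by Kerrigan et al. [7]. Chen and Vanden-Eijnden [4] study the choice of noise, and Shikhman [14] studies consistency under discretization. The result closest to ours is Theorem 27 of Zhang and Scott [19], whose proof expands a squared Hilbert norm.

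We borrow several ideas. The martingale description of Banach space geometry is due to James [6] and Pisier [10, 11]. The rewiring of crossing paths appears in [8], and the monotonicity of one-dimensional rectified flow in [5, 8]. The permutation in our construction is the rotor-router rule of Priezzhev et al. [12], later popularized by Propp. Our upper bound uses the gluing of martingale couplings, as in Strassen [17], and sequential symmetrization, as in Rakhlin et al. [13]. The $L^1$ estimate adapts the Weierstrass excess function and Busemann's construction of metrics from measures on lines.

## 3 Reflow on Banach space

Throughout, $\mathcal B$ is a real separable Banach space with $\dim\mathcal B\ge2$, and $1\le p<\infty$. A coupling is a pair $(X_0,X_1)$ of $\mathcal B$-valued random variables with $\mathbb E\|X_1-X_0\|<\infty$. We put $X_t=(1-t)X_0+tX_1$ and let
$$v(t,x)=\mathbb E[X_1-X_0\mid X_t=x]$$
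be a jointly Borel version of the expected velocity.

### 3.1 Definitions of reflow and straightness

**Definition 1.** A *rectified flow* of $(X_0,X_1)$ is a process $Z$ such that $Z_t\overset d=X_t$ for every $t$ and, almost surely,
$$Z_t=Z_0+\int_0^tv(s,Z_s)\,ds,\qquad 0\le t\le1.\tag{1}$$
The coupling is *rectifiable* if, for some version of $v$, equation (1) has exactly one solution for almost every initial value under the law of $X_0$.

Rectified flows always exist (Appendix A.1). For a rectifiable coupling, the rectified flow is therefore the deterministic ODE flow. This notion of rectifiability is that of [3, Definition 1], which follows [8]. It is weaker than Assumption 2 of [19], which asks for a continuous solution map on the whole space.

**Definition 2.** A *reflow sequence* starts from $(Z^0_0,Z^0_1)=(X_0,X_1)$ and takes $Z^k$ to be a rectified flow of $(Z_0^{k-1},Z_1^{k-1})$. Let $D_k=Z_1^k-Z_0^k$, and let $X^k_t$ and $v^k$ be the interpolation and velocity of the $k$-th coupling. For $k\ge1$, set
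$$S_{p,k}=\int_0^1\mathbb E\|D_k-\dot Z^k_t\|^p\,dt,\qquad V_{p,k}=\int_0^1\mathbb E\|D_{k-1}-v^{k-1}(t,X_t^{k-1})\|^p\,dt.$$
A coupling is *regular* if it is bounded and takes values in a finite-dimensional subspace on which $X_0$ has a smooth density, and if it and all its iterates are rectifiable with almost surely smooth trajectories.

Our upper bounds hold for all reflow sequences, and our lower bounds use only regular couplings. In this notation, the straightening theorem of [19] says that, in a Hilbert space,
$$\sum_{k\ge1}(S_{2,k}+V_{2,k})\le\mathbb E\|X_1-X_0\|^2.\tag{2}$$

### 3.2 The martingale realization property

For $f:\{\pm1\}^K\to\mathcal B$ and independent uniform signs $\varepsilon_i$, write
$$f_i=\mathbb E[f\mid\varepsilon_1,\dots,\varepsilon_i],\qquad d_if=f_i-f_{i-1}.$$
Reflow can run any such martingale backwards.

**Theorem 3.** Let $f:\{\pm1\}^K\to\mathcal B$ and $\gamma\in(0,1)$. There are a function $\tilde f$ with $\max\|\tilde f-f\|\le\gamma$ and a regular coupling such that
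$$D_k\overset d=\tilde f_{K-k}\quad(0\le k\le K),\qquad S_{p,k}\ge(1-\gamma)\,\mathbb E\|d_{K+1-k}\tilde f\|^p\quad(1\le k\le K).$$

The construction places a random sign at each internal node of a binary tree of depth $K$. A walker follows the signs down from the root and flips each sign that it uses. The noise encodes the signs before the walk, and the data encode them afterwards. At time $1/2$, the interpolation reveals every sign except the last one used. Each segment thus crosses exactly one other, and rewiring these crossings shortens the walk by one step.

### 3.3 The straightening rate

**Definition 4.** Let $C_{p,K}(\mathcal B)$ be the least $C$ such that
$$\sum_{i=1}^K\mathbb E\|d_if\|^p\le C\,\mathbb E\|f\|^p\qquad\text{for all }f:\{\pm1\}^K\to\mathcal B.$$

This constant lies in $[1,K]$. It determines the worst case of $K$ rounds of reflow.

**Theorem 5 (Main theorem).** Let $K\ge1$.

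(a) Every reflow sequence with $\mathbb E\|X_1-X_0\|^p<\infty$ satisfies $S_{p,k}+V_{p,k}\to0$ and
$$\sum_{k=1}^K(S_{p,k}+V_{p,k})\le2^{p+1}C_{p,K}(\mathcal B)\,\mathbb E\|X_1-X_0\|^p.$$

(b) For every $0<C<C_{p,K}(\mathcal B)$, each of the inequalities
$$\sum_{k=1}^KS_{p,k}>C\,\mathbb E\|X_1-X_0\|^p,\qquad\min_{1\le k\le K}S_{p,k}>\frac C{2K}\,\mathbb E\|X_1-X_0\|^p$$
holds for some regular coupling.

In particular, let $\rho_K(\mathcal B)$ be the supremum of $\min_{k\le K}S_{2,k}$ over reflow sequences with $\mathbb E\|X_1-X_0\|^2\le1$. Then
$$\frac{C_{2,K}(\mathcal B)}{2K}\le\rho_K(\mathcal B)\le\frac{8\,C_{2,K}(\mathcal B)}K.\tag{3}$$
The assumption $\dim\mathcal B\ge2$ is necessary, since a rectifiable coupling on the line becomes monotone after one round.

## 4 Connections to Banach space geometry and online learning

### 4.1 Comparison with the Hilbert space theorem

For $2\le q<\infty$, the space $\mathcal B$ has *martingale cotype* $q$ if there is a constant $C$ with $\sum_i\mathbb E\|M_i-M_{i-1}\|^q\le C\,\mathbb E\|M_n\|^q$ for all finite $\mathcal B$-valued martingales. By Pisier's theorem [10], this holds exactly when $\mathcal B$ has an equivalent norm with modulus of convexity of power type $q$. It holds for some $q$ exactly when $\mathcal B$ is superreflexive.

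**Corollary 6.** The following equivalences hold whether one allows all reflow sequences or only those of regular couplings.

1. Inequality (2) holds if and only if $\mathcal B$ is a Hilbert space.
2. For $2\le q<\infty$, the inequality $\sum_k(S_{q,k}+V_{q,k})\le C\,\mathbb E\|X_1-X_0\|^q$ holds with a uniform constant if and only if $\mathcal B$ has martingale cotype $q$.
3. $\rho_K(\mathcal B)\to0$ if and only if $\mathcal B$ is superreflexive. In that case the decay is at least polynomial, and otherwise $\inf_K\rho_K(\mathcal B)>0$.

Table 1 gives the rates in common spaces. On $n$ grid points, guaranteeing squared straightness $\epsilon$ takes order $n/\epsilon$ rounds in the supremum norm and order $(\log n)/\epsilon$ rounds in total variation.

**Table 1.** Worst-case rates. The implied constants depend only on $r$.

| Space | Order of $\rho_K$ |
|---|---|
| Hilbert space, or $L^r[0,1]$ with $1<r\le2$ | $1/K$ |
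| $L^r[0,1]$ with $2<r<\infty$ | $K^{-2/r}$ |
| $\ell_\infty^n$ | $\min(1,n/K)$ |
| $\ell_1^n$ | $\min(1,(\log n)/K)$ |
| $C[0,1]$ or $L^1[0,1]$ | $1$ |

### 4.2 Comparison with online linear optimization

Let $\mathrm{Reg}_K(\mathcal B)$ be the minimax cumulative regret over $K$ rounds when a learner plays in the unit ball of $\mathcal B$ against linear losses from the dual unit ball.

**Proposition 7.** Over reflow sequences with $\|X_1-X_0\|\le1$ almost surely,
$$\tfrac12\,\mathrm{Reg}_K(\mathcal B)\le\sup\sum_{k=1}^KS_{1,k}\le4\,\mathrm{Reg}_K(\mathcal B).$$

## 5 Independent and bounded couplings

Like inequality (2), Theorem 5 allows any initial coupling and normalizes only the displacement. In practice the initial coupling is usually independent. This does not restore a rate in the supremum norm.

**Theorem 8.** Let $m\ge2$ and $n=4m^3$. There is a regular coupling of independent random variables in the unit ball of $\ell_\infty^n$ such that
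$$S_{p,k}\ge2^{-p}/6\qquad\text{for }2\le k\le m.$$
Such a coupling therefore exists in the unit ball of $C[0,1]$ for every $m$.

The space $L^1$ is not superreflexive either, but it behaves differently.

**Theorem 9.** Every reflow sequence in $L^1[0,1]$ with integrable endpoints satisfies
$$\sum_{k\ge1}(S_{1,k}+V_{1,k})^2\le180\,\big(\mathbb E\|X_0\|+\mathbb E\|X_1\|\big)\,\mathbb E\|X_1-X_0\|.$$
If $X_0$ and $X_1$ are independent, the sum is at most $540\,(\mathbb E\|X_1-X_0\|)^2$.

Thus $\min_{k\le K}S_{1,k}=O(K^{-1/2})$ for noise and data in the unit ball of $L^1$, such as probability densities. Remark 14 shows that this exponent is optimal for that class. It also follows that the $L^1$ examples behind Table 1 must have positions much larger than their displacements.

## 6 Conclusion, limitations and broader impact

Reflow straightens every coupling with integrable displacement in every separable Banach space. Its worst-case speed is set by the martingale constants of the norm, and the resolution-free guarantee of [19] has an analogue exactly in the superreflexive spaces.

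Our results concern exact reflow and the straightness of trajectories. They do not bound the distributional error of a sampler. The examples use compactly supported noise. Their velocities are smooth where the density is positive, but not across the boundary of that set, and we do not claim that they satisfy Assumption 2 of [19]. We also have not characterized the spaces that admit a uniform rate for bounded noise and data. These include $L^1$ and the superreflexive spaces, and exclude $C[0,1]$.

The work is theoretical. For applications that depend on pointwise values, it shows that straightness in the training norm does not certify straightness in the norm of interest.

## A Proofs and remarks

### A.1 Remarks on the existence of rectified flows

We use the Hilbert space superposition principle ([19, Corollary 17], based on [16]). It applies to a narrowly continuous curve of probability measures $\nu_t$ that solves the continuity equation, against smooth cylindrical functions, with a Borel field $w$ satisfying $\int_0^1\!\int\|w\|\,d\nu_t\,dt<\infty$. It states that the $\nu_t$ are the marginals of a random integral curve of $w$.

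Let $J:\mathcal B\to\ell_2$ be a bounded linear injection. By the Lusin–Souslin theorem, its range is Borel and $J^{-1}$ is Borel on that range. By the chain rule, the laws of $JX_t$ solve the continuity equation with $w(t,y)=Jv(t,J^{-1}y)$, extended by zero. Let $y$ be the resulting random curve.

Almost surely, $y_s\in J\mathcal B$ for $s=0$ and for almost every $s$. Moreover, $\mathbb E\int_0^1\|v(s,J^{-1}y_s)\|\,ds\le\mathbb E\|X_1-X_0\|$. Hence
$$Z_t=J^{-1}y_0+\int_0^tv(s,J^{-1}y_s)\,ds$$
is well defined in $\mathcal B$ and satisfies $JZ_t=y_t$ for all $t$. So $Z$ is a rectified flow.

### A.2 Technical lemmas

The first two lemmas solve the ODE for moving bumps. A velocity defined as a quotient is set to zero where its denominator vanishes.

**Lemma 10.** Let $\psi$ be a smooth probability density on $\mathbb R$, positive exactly on a bounded open interval. For affine functions $y_1,\dots,y_N$ of time, put
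$$\varrho(t,y)=\sum_i\psi(y-y_i(t)),\qquad G(t,y)=\int_{-\infty}^y\varrho(t,u)\,du,\qquad v=\frac{\sum_i\dot y_i\,\psi(y-y_i(t))}{\varrho}.$$
If $\kappa=G(t_0,z_{t_0})$ is not an integer, the equation $\dot z=v(t,z)$ has exactly one solution from $z_{t_0}$. It is smooth, stays in $\{\varrho>0\}$, and is determined by $G(t,z_t)=\kappa$.

*Proof.* Where $\varrho(t,y)=0$, each bump lies on one side of $y$, so $G(t,y)$ is an integer. Thus $G(t,\cdot)=\kappa$ has exactly one root $z_t$, and $\varrho(t,z_t)>0$. The implicit function theorem gives smoothness and $\dot z=-\partial_tG/\varrho=v$. Uniqueness holds because $v$ is smooth on the open set $\{\varrho>0\}$. ∎

On a finite-dimensional space $F$ with a fixed basis, let $\xi$ have independent coordinates with a common smooth density that is positive exactly on $(-1,1)$. Let $\varphi_\delta$ be the density of $\delta\xi$.

**Lemma 11.** Let $\ell_1,\dots,\ell_N$ be affine paths in $F$, defined on $[t_0,t_1]$ or on $[t_0,\infty)$. Say that two paths *meet* if they have the same value at the same time. Suppose that each meets at most one other, and only at an interior time. Put
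$$v(t,x)=\frac{\sum_i\dot\ell_i\,\varphi_\delta(x-\ell_i(t))}{\sum_i\varphi_\delta(x-\ell_i(t))}.$$
There is a constant $A$ such that the following holds for all small $\delta$, all $i$ and all $h$ with $\varphi_\delta(h)>0$. The ODE started at $\ell_i(t_0)+h$ has exactly one solution, and it is smooth. If $\ell_i$ meets no other path, the solution is $\ell_i+h$. If $\ell_i$ meets $\ell_j$ at time $s$, it equals $\ell_i+h$ for $t\le s-A\delta$ and $\ell_j+h$ for $t\ge s+A\delta$.

*Proof.* Paths that do not meet stay a positive distance apart, so their bumps are disjoint for small $\delta$. This settles the first case and reduces the second to the pair $i,j$.

Write $\ell_j-\ell_i=(t-s)e$ with $e\ne0$, and seek a solution $z_t=\ell_i(t)+h+y_te$. Let $\psi(y)$ be $\varphi_\delta(h+ye)$, normalized to have integral one. By convexity of the cube, $\psi$ is positive exactly on an open interval that contains $0$ and has length at most $A\delta$. The equation becomes
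$$\dot y=\frac{\psi(y-(t-s))}{\psi(y)+\psi(y-(t-s))},\qquad y_{t_0}=0.$$
This is Lemma 10 for the affine functions $0$ and $t-s$, with $\kappa=1+\int_{-\infty}^0\psi\in(1,2)$. The root of $G=\kappa$ is $0$ for $t\le s-A\delta$ and is $t-s$ for $t\ge s+A\delta$. The solution $z$ stays where the denominator of $v$ is positive, which gives uniqueness in $F$. ∎

When $F\subset\mathcal B$, we extend $v$ by zero. It remains $F$-valued, so solutions starting in $F$ stay there and uniqueness holds in $\mathcal B$ as well.

The next two lemmas give the upper bounds.

**Lemma 12.** For every reflow sequence there are random variables $R_0,R_1,\dots$ with $R_0\overset d=X_1-X_0$ and $R_j=\mathbb E[R_0\mid R_j,R_{j+1},\dots]$ such that
$$V_{p,k}=\mathbb E\|R_{2k-2}-R_{2k-1}\|^p,\qquad S_{p,k}=\mathbb E\|R_{2k-1}-R_{2k}\|^p.$$

*Proof.* Let $\tau$ be an independent uniform time, and put
$$W_k=v^{k-1}(\tau,X_\tau^{k-1}),\qquad W_k'=v^{k-1}(\tau,Z^k_\tau).$$
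These have the same law, by marginal preservation. The definition of the velocity gives $\mathbb E[D_{k-1}\mid W_k]=W_k$. Equation (1) gives $\mathbb E[W_k'\mid Z^k]=D_k$, and hence $\mathbb E[W_k'\mid D_k]=D_k$.

Glue these pairs into a Markov chain with
$$(R_{2k-2},R_{2k-1})\overset d=(D_{k-1},W_k),\qquad(R_{2k-1},R_{2k})\overset d=(W_k',D_k).$$
By the Markov property, $\mathbb E[R_j\mid R_{j+1},R_{j+2},\dots]=\mathbb E[R_j\mid R_{j+1}]=R_{j+1}$. The tower property completes the proof. ∎

**Lemma 13.** Every $\mathcal B$-valued martingale $M_0,\dots,M_n$ satisfies
$$\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|^p\le2^pC_{p,n}\,\mathbb E\|M_n\|^p.$$
Moreover, $C_{p,2K}\le2C_{p,K}$.

*Proof.* Sample each $M_i$ from its conditional law given the past. We may then assume that $M_i=h_i(U_0,\dots,U_i)=\mathbb E[M_n\mid U_0,\dots,U_i]$ for independent uniform variables $U_i$. Take independent copies $U_i^+,U_i^-$ and define the random function
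$$f(\varepsilon)=h_n(U_0,U_1^{\varepsilon_1},\dots,U_n^{\varepsilon_n}).$$
Each value of $f$ has the law of $M_n$.

For fixed $\varepsilon$, the difference $d_if(\varepsilon)$ is the average, over the later signs, of $\frac12[f(\dots,\varepsilon_i,\dots)-f(\dots,-\varepsilon_i,\dots)]$. Its conditional expectation given $U_0,U_1^{\varepsilon_1},\dots,U_i^{\varepsilon_i}$ is therefore $\frac12(h_i-h_{i-1})$, evaluated at these variables. Jensen's inequality gives $\mathbb E\|M_i-M_{i-1}\|^p\le2^p\,\mathbb E\|d_if\|^p$. Now sum over $i$ and apply Definition 4 with all the $U$ variables fixed.

For the last claim, let $f$ depend on $2K$ signs. Its first $K$ differences are those of $f_K$. Its last $K$ differences are those of the functions obtained by fixing the first $K$ signs. Each group contributes at most $C_{p,K}\,\mathbb E\|f\|^p$. ∎

### A.3 Proof of Theorem 3

**General position.** Let $T$ be the set of words in $\{\pm1\}$ of length less than $K$. There are vectors $x_w$, $w\in T$, such that $d_if=\varepsilon_i\,x_{\varepsilon_1\cdots\varepsilon_{i-1}}$. Let $F\subset\mathcal B$ be a finite-dimensional subspace that contains the range of $f$ and has dimension at least two. Define $L:\mathbb R^T\to F$ by $L\alpha=\sum_w\alpha_wx_w$.

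For $\alpha,\beta\in\{-1,0,1\}^T$, we require that

- $L\alpha\ne0$ whenever $\alpha\ne0$;
- $L\alpha$ and $L\beta$ are linearly independent whenever $\alpha$ and $\beta$ are.

Each of these finitely many conditions fails only on a proper algebraic subset of $F^T$. An arbitrarily small perturbation of the $x_w$ therefore satisfies them all. This perturbation defines $\tilde f$, which we rename $f$.

**The coupling.** For $\eta\in\{\pm1\}^T$, define a path by $w_0=\varnothing$ and $w_{j+1}=w_j\eta_{w_j}$. For $0\le n\le K$, let $\sigma_n\eta$ be $\eta$ with the signs at $w_0,\dots,w_{n-1}$ flipped. Set
$$\ell^n_\eta(t)=tf_0-\tfrac12L\big((1-t)\eta+t\,\sigma_n\eta\big).$$
Let $\Pi_n$ be the coupling $(\ell^n_\eta(0)+\delta\xi,\ \ell^n_\eta(1)+\delta\xi)$, where $\eta$ is uniform and independent of $\xi$. Its displacement is
$$f_0+\sum_{j<n}\eta_{w_j}x_{w_j}.$$
The signs read along the path are independent and uniform, so this displacement has the law of $f_n$. By Bayes' rule, the velocity of $\Pi_n$ has the form in Lemma 11.

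**The meetings.** Suppose that $\ell^n_\eta(t)=\ell^n_{\eta'}(t)$ with $\eta\ne\eta'$. Put $\alpha=(\eta-\eta')/2$ and $\beta=(\sigma_n\eta-\sigma_n\eta')/2$, so that $L((1-t)\alpha+t\beta)=0$. General position forces $\beta$ to be a multiple of $\alpha$, and then forces $(1-t)\alpha+t\beta=0$. Thus $\eta$ and $\eta'$ give the same vector
$$y=(1-t)\eta+t\,\sigma_n\eta,\qquad y_w=\begin{cases}(1-2t)\eta_w,&w\in\{w_0,\dots,w_{n-1}\},\\ \eta_w,&\text{otherwise.}\end{cases}$$
This is impossible for $n=0$. Let $n\ge1$.

If $t\ne1/2$, the root coordinate of $y$ determines $\eta_{w_0}$, hence $w_1$, and so on down the path. The remaining coordinates determine the other signs. So $y$ determines $\eta$, a contradiction.

If $t=1/2$, the zeros of $y$ identify $w_0,\dots,w_{n-1}$. They therefore determine $\eta_{w_0},\dots,\eta_{w_{n-2}}$, and the nonzero coordinates determine all signs off the path. So $\eta'$ must be the configuration $\eta^*$ obtained by flipping only $\eta_{w_{n-1}}$. Conversely, $\ell^n_\eta$ and $\ell^n_{\eta^*}$ do meet at time $1/2$.

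**One round.** Choose $\delta$ so that Lemma 11 applies for every $n\le K$ and $2A\delta\le\gamma$. Then each $\Pi_n$ is rectifiable, and $\Pi_0$ is a fixed point. For $n\ge1$, the flow sends $\ell^n_\eta(0)+h$ to $\ell^n_{\eta^*}(1)+h$. Since
$$\sigma_n\eta^*=\sigma_{n-1}\eta,$$
the rectified coupling of $\Pi_n$ is exactly $\Pi_{n-1}$.

For $|t-1/2|\ge A\delta$, the velocity of a trajectory differs from its displacement by $\pm x_{w_{n-1}}$. The straightness of this flow is therefore at least $(1-2A\delta)\,\mathbb E\|d_nf\|^p$. The coupling $\Pi_K$ has all the stated properties. ∎

**Remark 14.** For $f=K^{-1/r}\sum_i\varepsilon_ie_i$ in $\ell_r^K$, with $2\le r\le\infty$, the positions can also be kept bounded. Before perturbing, identify words that have the same length and the same last letter. The proof is unchanged, because $w_{j+1}$ still determines $\eta_{w_j}$. Each level now has at most two nodes. For fixed $p$ and small enough perturbations, we obtain
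$$\|X_0\|,\|X_1\|\le1+\gamma,\qquad S_{p,k}\ge(1-\gamma)K^{-p/r}\quad(1\le k\le K).$$
Since $\ell_2^K$ embeds isometrically in $L^1$, the exponent $1/2$ after Theorem 9 is optimal.

### A.4 Proof of main theorem

(a) Take the sequence from Lemma 12. Conditional expectations along a decreasing filtration converge in $L^p(\mathcal B)$. For simple random variables this is the scalar reverse martingale theorem, and the general case follows by density and contractivity. Hence $S_{p,k}+V_{p,k}\to0$. The inequality follows from Lemma 13, applied to the martingale $R_{2K},R_{2K-1},\dots,R_0$.

(b) Choose $f$ with $\sum_{i\le K}\mathbb E\|d_if\|^p>C\,\mathbb E\|f\|^p$. Theorem 3 with small $\gamma$ gives the first inequality.

For the second, we equalize the differences by a random shift. Let $N$ be a function of finitely many initial signs that takes values in $\{0,\dots,2K-2\}$, each with probability at least $1/(2K)$. With further independent signs $\theta_1,\theta_2,\dots$, set
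$$g=\mathbb E\big[f(\theta_{N+1},\dots,\theta_{N+K})\mid N,\theta_1,\dots,\theta_{2K-1}\big].$$
View $g$ as a function of the initial signs followed by $\theta_1,\dots,\theta_{2K-1}$. Then $\mathbb E\|g\|^p\le\mathbb E\|f\|^p$.

Let $K\le j\le2K-1$ and $1\le i\le K$. Given $N=j-i$, the difference of $g$ at $\theta_j$ has the law of $d_if$. Each of the last $K$ differences of $g$ thus has $p$-th moment at least
$$\frac1{2K}\sum_{i=1}^K\mathbb E\|d_if\|^p>\frac C{2K}\,\mathbb E\|g\|^p.$$
Apply Theorem 3 to $g$ with small $\gamma$. Its last $K$ differences correspond to the first $K$ rounds. ∎

### A.5 Proofs for Section 4

We use three published facts.

- **(F1)** If $\mathcal B$ has martingale cotype $q$, then $\mathbb E(\sum_i\|d_if\|^q)^{2/q}\le C'\,\mathbb E\|f\|^2$, with $C'$ independent of $K$ and $f$. For $1<r<\infty$, $L^r$ has martingale cotype $\max(2,r)$. See [10] and [11, Chapter 10].
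- **(F2)** If $\mathcal B$ is not superreflexive, there is $\theta>0$ such that, for every $K$, some $f:\{\pm1\}^K\to\mathcal B$ has $\|f\|\le1$ and $\|d_if\|\ge\theta$ everywhere for all $i$ [6].
- **(F3)** In $\ell_r$ with $1<r\le2$, one has $\frac12(\|x+y\|^2+\|x-y\|^2)\ge\|x\|^2+(r-1)\|y\|^2$ [1].

*Proof of Corollary 6.* (1) In a Hilbert space, inequality (2) follows from Lemma 12 and the orthogonality of martingale differences. Conversely, (2) and Theorem 5(b) give $C_{2,2}\le1$. Taking $f=\varepsilon_1x+\varepsilon_2y$ yields
$$2\|x\|^2+2\|y\|^2\le\|x+y\|^2+\|x-y\|^2.$$
Replacing $(x,y)$ by $(x+y,x-y)$ gives the reverse inequality, so the parallelogram law holds.

(2) By Theorem 5, the stated inequality is equivalent to $\sup_KC_{q,K}<\infty$. By Lemma 13, this is equivalent to martingale cotype $q$.

(3) If $\mathcal B$ has martingale cotype $q$, then (F1) and Hölder's inequality give $C_{2,K}\le C'K^{1-2/q}$. If $\mathcal B$ is not superreflexive, (F2) gives $C_{2,K}\ge\theta^2K$. Apply the bounds (3). ∎

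*Verification of Table 1.* By (3), it suffices to estimate $C_{2,K}$. The upper bounds in the first two rows were just proved. Their lower bounds follow from $C_{2,K}\ge1$ and from $f=\sum_i\varepsilon_ie_i$, with disjointly supported unit vectors $e_i$.

In $\ell_\infty^n$, the same example gives $C_{2,K}\ge\min(K,n)$. Equality follows from $C_{2,K}\le K$ and
$$\sum_i\mathbb E\|d_if\|_\infty^2\le\mathbb E\|f\|_2^2\le n\,\mathbb E\|f\|_\infty^2.$$

In $\ell_1^n$, let $j=\min(K,\lfloor\log_2n\rfloor)$, and let $f$ send the $2^j$ values of $(\varepsilon_1,\dots,\varepsilon_j)$ to distinct basis vectors. Then $\|d_if\|_1=1$ for $i\le j$, so $C_{2,K}\ge j$. For $r=1+1/\log_2n$, we have $\|x\|_r\le\|x\|_1\le2\|x\|_r$. Iterating (F3) gives $C_{2,K}\le4\log_2n$.

Finally, $C[0,1]$ contains every $\ell_\infty^n$ isometrically, and $L^1$ contains every $\ell_1^n$. ∎

*Proof of Proposition 7.* Let
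$$\mathrm{Rad}_K=\sup\mathbb E\Big\|\sum_{i\le K}\varepsilon_i\,\phi_i(\varepsilon_1,\dots,\varepsilon_{i-1})\Big\|_*,$$
where the $\phi_i$ take values in the dual unit ball. It is known that $\mathrm{Rad}_K\le\mathrm{Reg}_K\le2\,\mathrm{Rad}_K$ ([13]; see [15, Section 4]). Maximizing $\mathbb E\langle\sum_i\varepsilon_i\phi_i,f\rangle$ over $\phi$ and $f$ in either order gives
$$\mathrm{Rad}_K=\sup_{\max\|f\|\le1}\ \sum_{i\le K}\mathbb E\|d_if\|.$$
By Theorem 3 and rescaling, the supremum in the proposition is at least $\mathrm{Rad}_K$.

If $\|M_n\|\le1$, the random function in the proof of Lemma 13 takes values in the unit ball. That proof and Lemma 12 therefore give $\sum_{k\le K}S_{1,k}\le2\,\mathrm{Rad}_{2K}\le4\,\mathrm{Rad}_K$. ∎

## B Straightening in the supremum norm and in total variation

### B.1 Proof of Theorem 8

We build an independent coupling in the plane in which a small part of the mass changes its target at every round. We then take independent copies.

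**The planar coupling.** A *grid* is a product of two $m$-element subsets of $\mathbb R$. For $0\le k<m$, choose $x_k$ and $y_k$ within $0.05$ of $0.3(-1)^k$. Let $Q=\{x_0,\dots,x_{m-1}\}\times\{y_0,\dots,y_{m-1}\}$, and call the points $b_k=(x_k,y_k)$ *diagonal*. Put $a_0=0$ and $a_k=b_{k-1}-b_k$, so that $0.5\le\|a_k\|_\infty\le0.7$ for $k\ge1$. Every grid has a unique bijection onto $Q$ that acts increasingly on each coordinate. We denote it by $\pi$.

Choose, in order:

- a time $r_0>0$;
- grids $P_k\ni a_k$ with $\pi(a_k)=b_k$, for $0\le k<m$;
- a grid $\Lambda$ near the origin;
- a width $\delta>0$.

Each of $r_0$, $\max_k\operatorname{diam}P_k$, $\max_{u\in\Lambda}\|u\|_\infty$ and $\delta$ is taken sufficiently small in terms of the earlier choices.

Call the coordinate values of $\Lambda$, and those of each $P_k$ other than the coordinates of $a_k$, *free*. We take the free values and the $x_k,y_k$ to be jointly algebraically independent over $\mathbb Q$. Let
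$$X_0=c+u+\delta\xi,$$
where $c$ is uniform on $\bigcup_kP_k$ and $u$ is uniform on $\Lambda$. Let $X_1$ be uniform on $Q$. The variables $c,u,\xi,X_1$ are independent.

**A change of time.** Put $r=t/(1-t)$ and $Y_r=X_t/(1-t)=X_0+rX_1$. The same substitution turns (1) on $[0,1)$ into the ODE with velocity $\mathbb E[X_1\mid Y_r=y]$. In every round below, $Y_r$ is an equal-weight mixture of bumps around lines $c+u+rb$ with $b\in Q$. A solution whose velocity is eventually $b$ corresponds to a trajectory that is affine near $t=1$ and ends at $b$.

**The possible meetings.** Suppose that the lines $c+u+rb$ and $c'+u'+rb'$ start at different points and meet at a time $r>0$. We claim that one of the following holds.

(I) We have $u=u'$ and $r=1$. Up to order, $(c,b)=(a_0,b_{k-1})$ and $(c',b')=(a_k,b_k)$ for some $k\ge1$.

(II) The points $c,c'$ lie in the same grid $P_k$, and in one common coordinate $c$ agrees with $c'$, $u$ with $u'$, and $b$ with $b'$.

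To see this, write $\Delta=c+u-c'-u'=r(b'-b)$. If a coordinate of $\Delta$ vanishes, algebraic independence gives (II). Otherwise,
$$\Delta_1\,(b'-b)_2=\Delta_2\,(b'-b)_1$$
is a polynomial identity between products of nonzero linear forms. The forms with index 1 and those with index 2 involve disjoint variables. By unique factorization, $r$ is rational and $\Delta=r(b'-b)$ holds as an identity of linear forms.

Thus $\Delta$ contains no free variable. Since both of its coordinates are nonzero, $u=u'$ and $\{c,c'\}=\{a_j,a_k\}$ with $j<k$. If $j\ge1$, the first coordinate of $a_j-a_k$ involves at least three variables, while that of $b'-b$ involves two. So $j=0$, and comparing coefficients gives (I).

**The first round.** On $[0,r_0]$, the bumps coming from different grids $P_k$ stay apart. Given $c\in P_k$, the two coordinates are independent. The ODE therefore splits into two copies of Lemma 10, each with $m^3$ bumps.

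Consider one coordinate. At time $0$, the bumps coincide in $m^2$ disjoint groups of $m$, ordered lexicographically by the ranks of $(c,u)$. At time $r_0$, all $m^3$ bumps are disjoint and ordered lexicographically by the ranks of $(b,c,u)$. Lemma 10 conserves the cumulative mass. Hence almost every trajectory starting in the bump at $c+u$, with $c\in P_k$, lies at time $r_0$ in the bump around a line
$$\hat c+\hat u+r\,\pi(c),\qquad\text{where }\hat c\in P_k,\quad\pi(\hat c)=\pi(u),\quad\hat u\in\Lambda.$$

For $r\ge r_0$, lines from the same grid keep their order in each coordinate and do not meet. Lines from different grids meet only as in (I). Each line thus meets at most one other, and Lemma 11 applies on $[r_0,\infty)$. So the coupling is rectifiable.

The final velocity depends on $(\hat c,\pi(c))$ but not on $\hat u$. Almost all of the bump at $c+u$ therefore receives a single target $b(c,u)$. By (I), this target can differ from $\pi(c)$ only when $\pi(c)$ and $\pi(u)$ are both diagonal, and it is then diagonal.

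**The later rounds.** Call an assignment of targets *admissible* if $b(c,u)=\pi(c)$ when $\pi(c)$ is not diagonal, and $b(c,u)$ is diagonal when $\pi(c)$ is. The first round produces an admissible assignment.

An admissible assignment has no meeting of type (II). Suppose that it did, with agreement in the second coordinate, say. Then $b\ne b'$, and distinct diagonal points differ in both coordinates. So one target, say $b$, is not diagonal, and $b=\pi(c)$. Then $b'$ and $\pi(c')$ have the same second coordinate, and admissibility gives $b'=\pi(c')$. Since $\Lambda$ is small, the first coordinates of $\Delta$ and $b-b'$ have the same nonzero sign. This contradicts $\Delta=r(b'-b)$.

Only meetings of type (I) remain. Lemma 11 applies, and exchanging the two diagonal targets preserves admissibility. There are finitely many assignments, so one $\delta$ serves for all rounds. The coupling is therefore regular.

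Now fix $u$ with $\pi(u)$ not diagonal. After the first round, the bump at $a_k+u$ has target $b_k$ for every $k$. By induction, in round $k+1$, for $1\le k<m$, the bump at $a_0+u$ exchanges its target $b_{k-1}$ for the target $b_k$ of the bump at $a_k+u$. The exchange takes place near $t=1/2$. On trajectories from the bump at $a_0+u$, we thus have
$$\|\dot Z^{k+1}_t-D_{k+1}\|_\infty=\|b_{k-1}-b_k\|_\infty\ge\tfrac12\qquad\text{for }t\le\tfrac13.$$
These bumps have total probability $m^{-3}(1-1/m)\ge1/(2m^3)$.

**Independent copies.** Take $2m^3$ independent copies, giving a coupling in the unit ball of $\ell_\infty^{4m^3}$. In every round, the velocity and the flow act separately on each copy. With probability at least $1-e^{-1}>1/2$, some copy starts in one of the bumps above. Hence $S_{p,k}\ge\frac12\cdot\frac13\cdot2^{-p}$ for $2\le k\le m$. ∎

### B.2 Proof of Theorem 9

We use a scalar cost that depends on position as well as displacement. For a continuous function $g\ge0$ on $\mathbb R^2$, define the oriented integrals
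$$\Gamma(t,x;w,d)=\int_w^d(d-u)\,g(x-tu,u)\,du,\qquad c(a,b)=\int_0^{b-a}\!\!\int_a^{b-u}g(\alpha,u)\,d\alpha\,du.$$
Both are nonnegative and increase with $g$.

**Lemma 15.** Let $z:[0,1]\to\mathbb R$ be absolutely continuous, and put $s_t=(z_t-z_0)/t$. Then
$$\int_0^1\Gamma(t,z_t;0,\dot z_t)\,dt=c(z_0,z_1)+\int_0^1\Gamma(t,z_t;s_t,\dot z_t)\,dt.\tag{4}$$
If $d$ is an integrable random variable, $x$ is measurable with respect to a $\sigma$-field $\mathcal G$, and $w=\mathbb E[d\mid\mathcal G]$, then
$$\mathbb E\,\Gamma(t,x;0,d)=\mathbb E\,\Gamma(t,x;0,w)+\mathbb E\,\Gamma(t,x;w,d).\tag{5}$$

*Proof.* By monotone convergence, we may assume that $g$ has compact support. The function
$$H(t)=\int_0^{s_t}\!\!\int_{z_0}^{z_t-tu}g(\alpha,u)\,d\alpha\,du$$
is locally absolutely continuous on $(0,1]$. It satisfies $H(1)=c(z_0,z_1)$, and $H(t)=O(|z_t-z_0|)\to0$ as $t\to0$. The inner integral vanishes at $u=s_t$, so
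$$H'(t)=\int_0^{s_t}(\dot z_t-u)\,g(z_t-tu,u)\,du=\Gamma(t,z_t;0,\dot z_t)-\Gamma(t,z_t;s_t,\dot z_t).$$
Both terms are $O(1+|\dot z_t|)$, and integration gives (4).

The integrands on the two sides of (5) differ by $(d-w)\int_0^wg(x-tu,u)\,du$, which has mean zero. ∎

**A scalar estimate.** Fix a bounded linear functional $\lambda$ and put $m_\lambda=\mathbb E|\lambda X_0|+\mathbb E|\lambda X_1|$. Define $S^\lambda_k$ and $V^\lambda_k$ as in Definition 2, with $p=1$ and $|\lambda(\cdot)|$ in place of the norm. These vanish if $m_\lambda=0$, so assume $m_\lambda>0$. Take
$$g(\alpha,u)=\frac1{m_\lambda+|\alpha|+|u|}.$$
Since $g\le\frac12|\alpha u|^{-1/2}$, we have $c(a,b)\le2\sqrt2\,|b-a|\le3|b-a|$. Also,
$$\Gamma(t,x;w,d)\ge\frac{(d-w)^2}{2(m_\lambda+|x|+2|w|+2|d|)}.\tag{6}$$

Let $c_k=\mathbb E\,c(\lambda Z^k_0,\lambda Z^k_1)$. In round $k$, write
$$x_t=\lambda X^{k-1}_t,\qquad d=\lambda D_{k-1},\qquad w_t=\lambda v^{k-1}(t,X^{k-1}_t),\qquad z_t=\lambda Z^k_t.$$
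For almost every $t$, we have $(x_t,w_t)\overset d=(z_t,\dot z_t)$. Apply (4) to the affine path $x$, then apply (5), and then apply (4) to $z$. This gives
$$c_{k-1}=c_k+\int_0^1\mathbb E\,\Gamma(t,x_t;w_t,d)\,dt+\int_0^1\mathbb E\,\Gamma(t,z_t;s_t,\dot z_t)\,dt.$$

The endpoint laws are the same in every round. So each of $|x_t|$, $|z_t|$, $|d|$, $|w_t|$, $|\dot z_t|$ and $|s_t|$ has mean at most $m_\lambda$. In both integrals, the denominator in (6) therefore has mean at most $12m_\lambda$. With $I_k=\int_0^1\mathbb E|\dot z_t-s_t|\,dt$, the Cauchy–Schwarz inequality yields
$$(V_k^\lambda)^2+I_k^2\le12\,m_\lambda\,(c_{k-1}-c_k).$$

Since $\dot s_t=(\dot z_t-s_t)/t$, Fubini's theorem gives $\int_0^1|s_t-s_1|\,dt\le\int_0^1|\dot z_t-s_t|\,dt$. Hence $S^\lambda_k\le2I_k$, and so $(S_k^\lambda+V_k^\lambda)^2\le5\big((V_k^\lambda)^2+I_k^2\big)$. Summing over $k$,
$$\sum_{k\ge1}(S^\lambda_k+V^\lambda_k)^2\le60\,m_\lambda c_0\le180\,m_\lambda\,\mathbb E|\lambda(X_1-X_0)|.\tag{7}$$

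**Summing over coordinates.** Let $\lambda$ range over the integrals on the dyadic intervals of length $2^{-j}$. Then $\sum_\lambda|\lambda x|$ increases to $\|x\|_{L^1}$ as $j\to\infty$. By Minkowski's inequality, (7) and Cauchy–Schwarz,
$$\sum_k\Big(\sum_\lambda(S_k^\lambda+V_k^\lambda)\Big)^2\le180\Big(\sum_\lambda m_\lambda\Big)\Big(\sum_\lambda\mathbb E|\lambda(X_1-X_0)|\Big).$$
Monotone convergence gives the first claim.

For independent endpoints, translate both by $-\mathbb EX_0$. This leaves every $S_{1,k}$ and $V_{1,k}$ unchanged. Jensen's inequality gives $\mathbb E\|X_1-\mathbb EX_0\|\le\mathbb E\|X_1-X_0\|$ and
$$\mathbb E\|X_0-\mathbb EX_0\|\le\mathbb E\|X_0-\mathbb EX_1\|+\|\mathbb EX_1-\mathbb EX_0\|\le2\,\mathbb E\|X_1-X_0\|.$$
The second claim now follows from the first. ∎
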